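\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Retr}{\operatorname{Retr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{Robust Non-Convergence of the Subspace Constrained Mean Shift Algorithm on Random Euclidean and Directional Samples}
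\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the subspace constrained mean shift (SCMS) algorithm can fail to converge on typical samples. For every sufficiently large ridge dimension, we construct a smooth density with the following property. With probability tending to one, the Gaussian SCMS algorithm applied to a random sample has a bounded sequence of iterates that accumulates on a whole arc of the estimated ridge. The eigengap condition holds along this sequence. The same is true of the directional SCMS algorithm on a sphere. Both results follow from the existence of an open set of objective functions on which subspace constrained gradient ascent has a non-convergent sequence for every step size. As a by-product, the generic convergence theorems for horizontal gradients of polynomials do not extend to general sub-Riemannian structures.
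\end{abstract}

\section{Introduction}
\label{sec:intro}

Data often concentrate near a set of lower dimension, and \emph{density ridges} describe such a set through the derivatives of the density \citep{GPVW}. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of the Hessian of a density $p$ on $\R^D$, and let $U_d$ be the orthogonal projection onto the span of the last $D-d$ eigenvectors. The ridge of order $d$ is
\begin{equation}
\label{eq:ridge}
R_d=\{\bm x:\ U_d(\bm x)\nabla p(\bm x)=\bm 0,\ \lambda_{d+1}(\bm x)<0\}.
\end{equation}
In practice $p$ is replaced by a kernel density estimator (KDE), and ridge points are computed by the \emph{subspace constrained mean shift (SCMS) algorithm} of \citet{OE}. \citet{ZC} extended this algorithm to directional data.

The estimated density increases along an SCMS sequence, and the steps tend to zero \citep{GLT,ZC}. Convergence of the sequence itself was singled out as an open question by \citet{ZC}. They viewed SCMS as a subspace constrained gradient ascent (SCGA) method and proved local linear convergence under regularity conditions on the ridge and on the iterates. \citet{Qiao} proved local convergence near a stable ridge, which is defined through the Jacobian of the projected gradient. Neither result says what happens near degenerate ridge points.

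For a statistician, the natural form of the question is the following. \emph{If the sample is drawn from a smooth density, does every SCMS sequence converge with probability one?} A specially arranged data set cannot settle this, and there are two reasons to expect a positive answer. First, the Gaussian mean shift algorithm always converges, by the \L ojasiewicz inequality \citep{YT}. Second, the continuous analogue of SCGA is a horizontal gradient flow. Such flows can have trajectories without a limit, but in the cases analyzed by \citet{DKO} and \citet{DK}, a generic perturbation of the objective removes them.

We show that the answer is nevertheless negative.

\medskip
\emph{Main Results}. Let the ridge dimension $d$ be sufficiently large. For a suitable $D=d+O(d^{1/3})$ we prove the following.

\noindent$\bullet$ There is a nonempty open set of objective functions for which SCGA has a bounded sequence that accumulates on an arc of the ridge. The open set does not depend on the step size (Theorem~\ref{thm:SCGA}).

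\noindent$\bullet$ There is a smooth density on $\R^D$ for which Gaussian SCMS has such a sequence with probability tending to one. For every bandwidth and every large sample size, the samples with such a sequence contain a nonempty open set (Theorem~\ref{thm:Euc}).

\noindent$\bullet$ There is a smooth positive density on the $D$-dimensional sphere for which directional SCMS has such a sequence with probability tending to one (Theorem~\ref{thm:Dir}).

\noindent$\bullet$ There is a polynomial sub-Riemannian structure for which, in every degree, an open set of polynomials has horizontal gradient trajectories that are bounded and have no limit (Corollary~\ref{cor:horizontal}).

These results are about typical samples and suitably chosen initial points. They make no claim about almost every initial point.

\medskip
\emph{Other Related Literature}. \citet{QP} showed that SCMS may miss parts of a ridge, which is a different defect from the absence of a limit. The convergence theory for analytic objectives of \citet{AMA} needs an angle condition between the step and the gradient. That condition fails near ridge points where the gradient is nonzero. The closest work is that of \citet{DKO} and \citet{DK}. They proved generic convergence for a class of codimension-one distributions and for the Engel structure, respectively, and \citet{DKO} also exhibited exceptional trajectories that accumulate on closed curves.

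Several tools in our proof are borrowed. Controlling a neutral variable by choosing nested pieces of an expanding curve comes from the theory of blenders \citep{BD,BBD}. The two-stage simulation of a map by a flow is due to \citet{Branicky}. The charts are privileged coordinates \citep{Bellaiche}, and the elimination of fast variables follows \citet{Tikhonov}. The new ingredients are a degeneracy that has fewer defining equations than directions of nearly free motion, and its realization by the eigenspaces of a Hessian.

\medskip
\emph{Outline and Notation}. Section~\ref{sec:prelim} defines the algorithms. Section~\ref{sec:SCGA} gives the construction, Section~\ref{sec:SCMS} applies it to random samples, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or Riemannian norm. Smooth means $C^\infty$. Spaces of smooth functions on a compact set carry the $C^\infty$ topology, so every neighborhood contains a $C^r$ ball for some finite $r$. Vector fields act on functions as derivations.

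\section{Preliminaries}
\label{sec:prelim}

\subsection{Subspace Constrained Gradient Ascent}

Let $F$ be a smooth function on a Riemannian manifold of dimension $D$. Where $\lambda_d>\lambda_{d+1}$, define $U_d$ from the Riemannian Hessian of $F$ and put $G_d=U_d\grad F$. The ridge of $F$ is defined as in \eqref{eq:ridge}. The SCGA iteration is
\begin{equation}
\label{eq:SCGA}
\bm x^{(t+1)}=\Retr_{\bm x^{(t)}}\!\big(\eta\, w(\bm x^{(t)})\,G_d(\bm x^{(t)})\big).
\end{equation}
Here $\eta>0$ is a constant and $w$ is a smooth positive function. The map $\Retr$ is a smooth retraction, meaning that $\Retr_{\bm x}(\bm v)=\bm x+\bm v+O(\|\bm v\|^2)$ in charts.

\begin{definition}
A sequence satisfying \eqref{eq:SCGA} is \emph{drifting} if
\begin{enumerate}
\item[(a)] it stays in a compact set on which $\lambda_{d+1}<\min\{\lambda_d,0\}$;
\item[(b)] the distance between $\bm x^{(t)}$ and $\bm x^{(t+1)}$ is $O(t^{-3/5})$;
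\item[(c)] its set of accumulation points is a smooth embedded arc of positive length in the ridge.
\end{enumerate}
\end{definition}

A drifting sequence never meets a tie between $\lambda_d$ and $\lambda_{d+1}$. It eventually passes the usual stopping tests, but it has no limit.

\subsection{The SCMS Algorithm With Euclidean and Directional Data}

For $\bm X_1,\dots,\bm X_n\in\R^D$, the Gaussian KDE and the SCMS update are
\begin{equation}
\label{eq:EucSCMS}
\hat p(\bm x)=\frac{1}{n(2\pi h^2)^{D/2}}\sum_{i=1}^n e^{-\|\bm x-\bm X_i\|^2/(2h^2)},\qquad
\bm x\mapsto \bm x+h^2\,\hat U_d(\bm x)\frac{\nabla\hat p(\bm x)}{\hat p(\bm x)}.
\end{equation}
For data on the unit sphere $\Omega_D\subset\R^{D+1}$, the von Mises KDE and the update of \citet{ZC} are
\begin{equation}
\label{eq:DirSCMS}
\hat f(\bm x)=\frac{c(h)}{n}\sum_{i=1}^n e^{(\bm x^T\bm X_i-1)/h^2},\qquad
\bm x\mapsto\frac{\bm x+\bm v}{\|\bm x+\bm v\|},\quad \bm v=\hat U_d(\bm x)\frac{\nabla\hat f(\bm x)}{\|\nabla\hat f(\bm x)\|},
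\end{equation}
where $c(h)$ is a normalizing constant and $\nabla$ is the gradient in $\R^{D+1}$. Each algorithm has two versions, according to whether $\hat U_d$ is computed from the (Riemannian) Hessian of the KDE or of its logarithm. All four are instances of \eqref{eq:SCGA}.

\section{Robust Non-Convergence of the SCGA Algorithm}
\label{sec:SCGA}

\subsection{Statement and Mechanism}

\begin{theorem}[Robust Non-Convergence]
\label{thm:SCGA}
For every sufficiently large $d$ there are $D=d+O(d^{1/3})$, a closed ball $B\subset\R^D$, a polynomial $F$, and a neighborhood $\mathcal U$ of the triple $(F,\text{Euclidean metric},1)$ on $B$ with the following property. For every triple $(\text{objective},\text{metric},w)$ in $\mathcal U$, every $\eta>0$ and every retraction, the iteration \eqref{eq:SCGA} has a drifting sequence in the interior of $B$.
\end{theorem}

We first describe the mechanism informally. The steps are tangent to the range of $U_d$, a field of subspaces of dimension about $k$. A loop of size $\eps$ tangent to this field fails to close by terms of order $\eps^2$ and $\eps^3$, which come from Lie brackets of length two and three. Suppose that $\|G_d\|=O(\eps^3)$ along the loop. Then the loop can displace the iterate by $\eps^3$ while raising the objective by only $\eps^4$. Loops of sizes $\eps_j=j^{-1/3}$ therefore travel an infinite distance with a finite total ascent.

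To make all $k$ components of $G_d$ vanish to third order at a point would take about $k^3$ equations, which is too many. We require it of only a bounded number of components. The others vanish to second order, and the iteration itself damps them to size $\eps^3$. This takes $O(k^2)$ equations, whereas the brackets of length three supply on the order of $k^3$ directions. So the equations have a curve of solutions that survives perturbation, and the loops can both hold the iterate near that curve and move it along the curve. A horseshoe in four of the coordinates lets the initial point encode which loops are performed.

\subsection{A Steerable Limit System}
\label{sec:limit}

We begin with the horseshoe. Suppose that an open subset of $\R^4$ has coordinates $\omega=(\omega_1,\omega')\in\R^3\times(\R/\mathbb Z)$. For $0<\vartheta\le1$, a \emph{$\vartheta$-arc} is a $C^1$ graph
\[
\omega'=\gamma(\omega_1),\quad |\omega_1|\le 1/\vartheta,\qquad\text{with}\quad |\gamma|\le\vartheta/20,\quad|\gamma'|\le\vartheta/200 .
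\]
A map \emph{stretches} a graph over $\omega_1$ if it at least doubles the absolute value of the $\omega_1$-component of each tangent vector. Let $\zeta$ denote the standard coordinates of $\R^4$. For maps $W$ and $Q$ with values in $\R^4$ and $\R^3$, put
\[
\theta(\zeta)=\big((Q_j)_j,\ (\zeta_iQ_j)_{i,j},\ (\zeta_iW_{i'})_{i<i'}\big)\in\R^{3+12+6}.
\]

\begin{lemma}
\label{lem:tape}
There are coordinates $\omega$ as above, a compact set $\cK$ in their domain, a constant $C_1$, finitely many linear forms $\ell_\beta$ $(\beta\in\cB)$ with $|\ell_\beta|<1/2$ on $\cK$, and maps $W,Q$ whose components are linear combinations of the functions $\ell_\beta/(1-\ell_\beta)$, such that the following holds.

For every $1$-arc and every unit vector $\bm n\in\R^{21}$, there are a subarc and a time $T\in[1,C_1]$ such that the flow $\dot\zeta=W(\zeta)$ keeps the subarc in $\cK$ up to time $T$, stretches it onto a $\frac12$-arc, and satisfies $\langle\bm n,\int_0^T\theta\,d\tau\rangle\ge1$ on it.
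\end{lemma}

The set $\cB$ is now fixed, \emph{independently of $k$}. We use four disjoint index sets $\cT,\cS,\cE,\cB$, with $|\cT|=4$, $|\cS|=3$ and $|\cE|=k$. Put
\[
\cA_1=\cT\cup\cS\cup\cE,\qquad \cA=\cA_1\cup\cB,\qquad \cF=\cE\cup\cB,
\]
and order $\cA_1$ with $\cT$ first. For each $a\in\cA$ we have a variable $x_a$ and we fix a number $c_a>0$, with all $c_a$ distinct. Write $\zeta=(x_a)_{a\in\cT}$ and $\xi=(\xi_1,\xi_2,\xi_3)=(x_a)_{a\in\cS}$. Choose distinct $\mu_\alpha\in(0,1/10)$ for $\alpha\in\cE$, and let $\ell_\alpha(\xi)=\mu_\alpha\xi_1+\mu_\alpha^2\xi_2+\mu_\alpha^3\xi_3$. The damping will impose the relations
\begin{equation}
\label{eq:slaved}
x_\alpha=\frac{\xi_1}{1-\ell_\alpha(\xi)}\quad(\alpha\in\cE),\qquad
x_\beta=\frac{\ell_\beta(\zeta)}{1-\ell_\beta(\zeta)}\quad(\beta\in\cB).
\end{equation}

\begin{lemma}
\label{lem:indep}
Under \eqref{eq:slaved}, the following two-forms in $\xi$ are linearly independent over $\R$: the forms $dx_a\wedge dx_b$ for $a<b$ in $\cS\cup\cE$, together with the forms $x_\gamma\,dx_\alpha\wedge dx_{\alpha'}$ for distinct $\alpha,\alpha',\gamma\in\cE$ with $\alpha<\alpha'$.
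\end{lemma}

Let $\cN$ be a family of three-element subsets of $\cE$, and put $\varphi_\nu=\prod_{a\in\nu}x_a$. Introduce variables $A_{ab}$ for $a<b$ in $\cA_1$, and $y_\nu$ for $\nu\in\cN$. The \emph{limit system} consists of \eqref{eq:slaved} and
\begin{equation}
\label{eq:limit}
\dot\zeta=W(\zeta),\qquad \dot\xi=\kappa Q(\zeta),\qquad \dot A_{ab}=x_a\dot x_b,\qquad
\dot y_\nu=\sum_{a\in\nu}c_a(\partial_a\varphi_\nu)\,\dot x_a .
\end{equation}
Let $\bm\pi$ be the vector $(\xi,A,y)$, with the entries $A_{ab}$ for $a,b\in\cT$ multiplied by $\kappa$. Given $\varsigma>0$, a \emph{$\vartheta$-curve} is a $C^1$ graph over a $\vartheta$-arc on which $|\bm\pi|\le\vartheta$ and $|d\bm\pi/d\omega_1|\le\vartheta\varsigma$.

\begin{lemma}
\label{lem:return}
There are $\varsigma,\kappa,T_0>0$ and a compact set $\cK_1\subset\{\zeta\in\cK,\ |\xi|\le3\}$ with the following property. Every $1$-curve has a subcurve and a time $T\in[1,T_0]$ such that the flow \eqref{eq:limit} keeps the subcurve in $\cK_1$ up to time $T$ and stretches it onto a $\frac12$-curve.
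\end{lemma}

Fix these constants. Define numbers $k_{a\beta}$, for $a\in\cT\cup\cS$, by writing the components of $(W,\kappa Q)$ as $\sum_\beta k_{a\beta}\,\ell_\beta/(1-\ell_\beta)$.

\subsection{The Model and Its Perturbations}
\label{sec:model}

We add two variables $g=(g_1,g_2)$ and work with $z=(x,A,y,g)\in\R^D$. Give weight $1$ to $x_a$ for $a\in\cA_1$, weight $2$ to $x_\beta$ for $\beta\in\cB$ and to $A$, and weight $3$ to $y$ and $g$. Let $w_a$ be the weight of $x_a$. Put $o_a=2$ for $a\in\cE$ and $o_a=3$ otherwise.

List as $(a_j,M_j)$, $j=1,\dots,N$, all pairs of an index $a\in\cA$ and a monomial of weight less than $o_a$. There are $O(k)$ monomials of weight at most one and $O(k^2)$ of weight at most two. Only $7+|\cB|$ indices have $o_a=3$. Hence
\begin{equation}
\label{eq:count}
N=O(k^2).
\end{equation}
Given a large $d$, let $k$ be the least integer with $\binom k3\ge d$, and choose $\cN$ with $|\cN|=d-2-\binom{k+7}{2}$. Then $D-d=|\cA|=O(d^{1/3})$. By \eqref{eq:count}, we can choose distinct elements $\nu_0,\nu_1,\dots,\nu_N\in\cN$.

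For polynomials $\Psi,\Phi$ in $(x,A,y)$, define
\begin{equation}
\label{eq:model}
\begin{aligned}
Z^0_a&=\partial_{x_a}+\sum_{b<a}x_b\,\partial_{A_{ba}}+c_a\sum_\nu(\partial_a\varphi_\nu)\,\partial_{y_\nu}
+u_a^0\,(c_a^{-1}\partial_{g_1}+\partial_{g_2}),\\
u_a^0&=c_aZ_a^0\Psi+c_a^2Z_a^0\Phi .
\end{aligned}
\end{equation}
The first sum is empty for $a\in\cB$. The definition is not circular, because $\Psi$ and $\Phi$ do not involve $g$. Put
\[
\bar u_\alpha=\ell_\alpha(\xi)x_\alpha\ \ (\alpha\in\cE),\qquad \bar u_\beta=\ell_\beta(\zeta)x_\beta\ \ (\beta\in\cB),\qquad \bar u_a=0\ \ (a\in\cT\cup\cS).
\]

\begin{lemma}
\label{lem:unfold}
There are polynomials $r_a(x,A)$, which are zero for $a\notin\cE$ and have only terms of weight at least three, such that for every $\delta_1>0$ one can choose $\Psi,\Phi$ with
\begin{equation}
\label{eq:unfold}
u_a^0=\bar u_a+\delta_1\sum_{j:\,a_j=a}y_{\nu_j}M_j+\delta_1r_a\qquad(a\in\cA).
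\end{equation}
\end{lemma}

A \emph{system} on the cube $B_0=[-3,3]^D$ consists of smooth vector fields $Z_a$, smooth functions $u_a$ ($a\in\cA$), and a smooth map $\tilde g=(\tilde g_1,\tilde g_2)$, such that
\begin{equation}
\label{eq:passive}
\text{each } Z_a\tilde g_i \text{ is a linear combination of the } u_b \text{ with smooth coefficients.}
\end{equation}
The \emph{model system} is $(Z^0,u^0,g)$. An \emph{update map} of a system is a map defined near $\{u=0\}$ of the form
\begin{equation}
\label{eq:update}
\mathsf T(z)=z+\eta\sum_au_a(z)Z_a(z)+\sum_{a,b}u_a(z)u_b(z)R_{ab}(z),
\end{equation}
where $\eta>0$ and the smooth maps $R_{ab}$ are arbitrary.

\begin{proposition}
\label{prop:main}
If $\delta_1$ is small enough, the model system has a neighborhood with the following property. Every update map of every system in that neighborhood has an orbit in $[-2,2]^D$ whose steps are $O(t^{-3/5})$ and whose set of accumulation points is a smooth embedded arc of positive length in $\{u=0\}$. The same holds if $g_2$ is omitted throughout.
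\end{proposition}

\subsection{Realization by a Hessian}

Consider an objective $\tilde F$, a metric and a multiplier $w$ on $B_0$. Suppose that $\lambda_d>\lambda_{d+1}$ and that the vectors $U_dZ_a^0$ form a basis of the range of $U_d$. For a constant $C_0$, define
\begin{equation}
\label{eq:induced}
Z_a=U_dZ_a^0,\qquad wG_d=\sum_au_aZ_a,\qquad \tilde g=\big(C_0-\tfrac12\|\grad\tilde F\|^2,\ \tilde F\big).
\end{equation}
The Hessian $\mathcal H$ preserves the range of $U_d$. Therefore $Z_a\tilde g_1=-\langle\mathcal HZ_a,G_d\rangle$ and $Z_a\tilde g_2=\langle Z_a,G_d\rangle$, so \eqref{eq:passive} holds. By Taylor's formula, \eqref{eq:SCGA} is an update map of this system.

\begin{lemma}
\label{lem:Hessian}
Every neighborhood of the model system contains a system \eqref{eq:induced} with $w=1$ and $\lambda_{d+1}<\min\{\lambda_d,0\}$ on $B_0$, for which the objective is a polynomial and the metric is Euclidean in suitable global coordinates.
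\end{lemma}

The system \eqref{eq:induced} depends continuously on the triple (objective, metric, $w$). Hence Theorem~\ref{thm:SCGA} follows from Lemma~\ref{lem:Hessian} and Proposition~\ref{prop:main}, with $B$ any ball in the new coordinates whose interior contains $B_0$.

The proposition also applies in continuous time.

\begin{corollary}[Horizontal Gradients]
\label{cor:horizontal}
There are pointwise linearly independent polynomial vector fields $E_a$ on a Euclidean space with the following property. For every $j\ge1$, there is a nonempty open set of polynomials $f$ of degree at most $j$ for which $\dot z=\sum_a(E_af)E_a$ has a bounded forward trajectory without a limit.
\end{corollary}

\section{Non-Convergence of the SCMS Algorithm With Euclidean and Directional Data}
\label{sec:SCMS}

A KDE approximates a smooth density together with any fixed number of derivatives. Since Theorem~\ref{thm:SCGA} gives an open set that does not depend on the step size, it transfers to random samples. Let $d$ and $D$ be as in that theorem.

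\begin{theorem}[Euclidean Data]
\label{thm:Euc}
There are a smooth compactly supported density $p$ on $\R^D$ and an integer $r$ such that the following holds.
\begin{enumerate}
\item[(a)] Let $\bm X_1,\dots,\bm X_n$ be independent with density $p$, and let $h\to0$ and $nh^r\to\infty$. With probability tending to one, both versions of \eqref{eq:EucSCMS} have a drifting sequence.
\item[(b)] For every sufficiently large $n$ and every $h>0$, the samples for which both versions have a drifting sequence contain a nonempty open subset of $(\R^D)^n$.
\end{enumerate}
\end{theorem}

By (b), drifting sequences occur with positive probability under \emph{every} sampling distribution with full support, including the standard normal distribution.

\begin{theorem}[Directional Data]
\label{thm:Dir}
There are a smooth positive density $f$ on $\Omega_D$ and an integer $r$ such that the following holds. Let $\bm X_1,\dots,\bm X_n$ be independent with density $f$, and let $h\to0$ and $nh^r\to\infty$. With probability tending to one, both versions of \eqref{eq:DirSCMS} have a drifting sequence.
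\end{theorem}

\section{Discussions}
\label{sec:disc}

An analytic kernel, an eigengap, small steps and a random sample do not together imply that SCMS converges. This does not conflict with the local theorems of \citet{ZC} and \citet{Qiao}. On our limit arc, the derivative of $G_d$ is singular on the range of $U_d$, which their hypotheses exclude. Our results show that hypotheses of this kind cannot be replaced, in general dimension, by the assumption that the data are generic.

Two questions remain. First, the ridge dimension in our construction is large, and we have not determined the least dimension in which non-convergence can be robust. Second, our initial points are obtained by intersecting nested arcs, and we do not show that they have positive measure. It remains possible that SCMS converges for almost every pair of a sample and an initial point. Any proof of this must use the randomness of the initial point.

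\appendix

\section{Proofs of Lemmas~\ref{lem:tape}, \ref{lem:indep}, and \ref{lem:return}}

\begin{proof}[Proof of Lemma~\ref{lem:tape}]
\emph{A horseshoe.} Choose $42$ disjoint closed intervals $I_l\subset(-1,1)$ of equal length, and a smooth function $\psi$ that maps each of them affinely onto $[-3,3]$. Let $\chi_1,\chi_2,\chi_3\ge0$ be smooth functions on $\R/\mathbb Z$ with integral one, supported in three successive disjoint subintervals of $(1/4,3/4)$. Consider
\[
\dot\omega_1=R\chi_2(\omega_4)(\omega_2-\omega_1),\quad
\dot\omega_2=R\chi_1(\omega_4)(\psi(\omega_1)-\omega_2)-R\chi_3(\omega_4)\omega_2,\quad
\dot\omega_3=-R\omega_3,\quad\dot\omega_4=1 .
\]
Trajectories starting in $\{\omega_1\in I_l,\ |\omega'|\le1/20\}$ stay in $\cK_0=\{|\omega_1|,|\omega_2|\le3,\ |\omega_3|\le1\}$ up to time $1.1$. On this starting set the time-one map is affine and preserves $\omega_4$. Its first three components do not depend on $\omega_4$, and they tend to $(\psi(\omega_1),0,0)$ as $R\to\infty$.

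Fix a large $R$. The part of a $1$-arc over $I_l$ is then mapped to a graph over an interval containing $[-5/2,5/2]$. This graph has slope at most $1/500$ and satisfies $|\omega_2|,|\omega_3|\le1/100$, and $\omega_1$ is expanded by a factor of at least $4$. Moreover, the affine map of $(\omega_1,\omega_2,\omega_3)$ has a hyperbolic fixed point with $\omega_1\in I_l$. These fixed points give disjoint periodic orbits $\gamma_l$ of period one.

Repeat this step $n_1\ge2$ times with the same $l$. Then adjust the final time by at most $1/20$, so that $\omega_4=0$ at one point of the image. This maps a subarc of the given $1$-arc onto a $\frac25$-arc. By hyperbolicity, the $i$th turn of each trajectory is within $C(2^{-i}+2^{i-n_1})$ of $\gamma_l$. So for any smooth $\theta$,
\begin{equation}
\label{eq:average}
\int_0^T\theta\,d\tau=n_1\oint_{\gamma_l}\theta\,d\tau+O(1),
\end{equation}
uniformly in $n_1$ and in the arc.

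\emph{Choice of the averages.} Identify $\R^3\times(\R/\mathbb Z)$ with $\R^2\times(\R^2\setminus\{0\})$. Any two embeddings of a finite disjoint union of circles in $\R^4$ differ by a diffeomorphism of $\R^4$, by general position and isotopy extension \citep[Chapter 8]{Hirsch}. We may therefore choose the coordinates $\zeta$ so that twelve of the $\gamma_l$ are round circles parallel to the six coordinate planes, with both orientations, and none of the other thirty lies in an affine hyperplane. After a translation, $\zeta\neq0$ on a compact neighborhood $\cK$ of $\cK_0$. Let $W$ be the vector field in these coordinates.

Put $Q=0$ on the twelve round circles. There the vectors $\oint\theta\,d\tau$ are positive and negative multiples of the last six basis vectors of $\R^{21}$. On each remaining circle the functions $1,\zeta_1,\dots,\zeta_4$ are linearly independent. So we can choose a smooth $Q$ for which the first fifteen components of $\oint\theta\,d\tau$ run through the basis vectors of $\R^{15}$ and their negatives.

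No nonzero vector has a nonpositive inner product with all $42$ averages. By compactness and \eqref{eq:average}, we can fix $n_1$ so that every unit vector $\bm n$ has an index $l$ with $\langle\bm n,\int_0^T\theta\,d\tau\rangle\ge2$.

\emph{Approximation.} All the required conclusions now hold with a uniform margin, over a bounded time. They therefore persist under a small $C^1(\cK)$ change of $W$ and $Q$. Consider the closed span in $C^1(\cK)$ of the functions $\ell/(1-\ell)$, for linear forms with $|\ell|<1/2$ on $\cK$. Differentiating $s\ell/(1-s\ell)$ at $s=0$ shows that it contains every power $\ell^j$ with $j\ge1$. By polarization it contains all polynomials without constant term. Since $0\notin\cK$, these approximate every smooth function in $C^1(\cK)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
Put $L_\alpha=1-\ell_\alpha$. Three planes $L_\alpha=L_{\alpha'}=L_\gamma=0$ meet at exactly one point, determined by
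\[
1-\mu\xi_1-\mu^2\xi_2-\mu^3\xi_3=(1-\mu/\mu_\alpha)(1-\mu/\mu_{\alpha'})(1-\mu/\mu_\gamma).
\]
At that point $\xi_1>0$, and no fourth plane passes through it.

A linear relation among the forms is an identity between rational forms. Note that $L_\alpha^2\,dx_\alpha=L_\alpha\,d\xi_1-\xi_1\,dL_\alpha$. Multiply the relation by $L_\alpha^2L_{\alpha'}^2$ and evaluate its coefficients at a general point of the line $L_\alpha=L_{\alpha'}=0$. Only the terms containing $dx_\alpha\wedge dx_{\alpha'}$ survive. If their coefficients are $b$ and $b_\gamma$, we obtain $b+\sum_\gamma b_\gamma x_\gamma=0$ on the line. The $x_\gamma$ have poles at distinct points of the line, so $b$ and all $b_\gamma$ vanish.

What remains is a relation $\sum_\alpha dm_\alpha\wedge dx_\alpha+\varpi=0$, with linear forms $m_\alpha$ and a constant two-form $\varpi$. The double pole along $L_\alpha=0$ forces $m_\alpha=b_\alpha\ell_\alpha$ for a constant $b_\alpha$. The corresponding term then equals $b_\alpha\,d\ell_\alpha\wedge d\xi_1/L_\alpha$, and its simple pole forces $b_\alpha=0$. Hence $\varpi=0$ as well.
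\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:return}]
\emph{Controllability.} The equations for $\bm\pi$ have the form
\begin{equation}
\label{eq:control}
\dot{\bm\pi}=\kappa\sum_{l=1}^{21}\theta_l(\zeta)\,Y_l(\xi),
\end{equation}
where the analytic vector fields $Y_l$ do not depend on $\kappa$. They are of three kinds.
\begin{itemize}
\item The field multiplying $Q_j$ is the lift of $\partial_{\xi_j}$ determined by $dA_{ab}=x_a\,dx_b$ for $a,b\in\cS\cup\cE$ and by $dy_\nu=\sum_ac_a(\partial_a\varphi_\nu)\,dx_a$.
\item The field multiplying $\zeta_iQ_j$ is $\sum_{a\in\cS\cup\cE}(\partial_{\xi_j}x_a)\,\partial_{A_{ia}}$.
\item The field multiplying $\zeta_iW_{i'}$ is the coordinate field of $\kappa A_{ii'}$.
\end{itemize}
Brackets of two fields of the first kind are given by the exterior derivatives of the one-forms above. These derivatives are $dx_a\wedge dx_b$ and
\[
\sum_{a<b,\ \{a,b,\gamma\}=\nu}(c_b-c_a)\,x_\gamma\,dx_a\wedge dx_b .
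\]
They are linearly independent by Lemma~\ref{lem:indep}, and so are the $dx_a$ for $a\in\cS\cup\cE$.

Bracketing a field that has no $\xi$-component with one of the first kind differentiates its coefficients in $\xi$. By analyticity, a covector annihilating all iterated brackets at a point would give a linear relation among the forms just listed. Thus the fields are bracket generating on $\{|\xi|<2\}$.

By the Chow--Rashevskii theorem \citep[Chapter 2]{Montgomery}, any two points of this connected set are joined within it by a solution of $d\bm\pi=\sum_lY_l\,d\Theta^*_l$, for some Lipschitz control $\Theta^*:[0,1]\to\R^{21}$ with $\Theta^*(0)=0$. By compactness, finitely many controls suffice to bring every point of $\{|\bm\pi|\le1\}$ into $\{|\bm\pi|<1/4\}$ while keeping $|\xi|<2$. If $\varsigma$ is small, a single one of them works for all points of a given $1$-curve. Let $\Lambda$ bound their Lipschitz constants. Below, $C$ is independent of $\kappa$.

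\emph{Tracking a control.} Put $n=\lceil2\Lambda/\kappa\rceil$. We apply Lemma~\ref{lem:tape} $n$ times, restricting each intermediate $\frac12$-arc to a $1$-arc. Let $T_j$ be the total time after $j$ applications. On the $j$th nested subarc, put
\[
E_j=\int_0^{T_j}\theta\,d\tau-\kappa^{-1}\Theta^*(j/n).
\]
Two trajectories from this subarc are within $C2^{i-j}$ of each other during the $i$th application, because each application stretches. So $E_j$ varies by at most $C$ over the subarc.

For the next application, choose $\bm n$ opposite to the value of $E_j$ at one point of the subarc, or arbitrarily if that value is zero. The increments of $\kappa^{-1}\Theta^*(j/n)$ have norm at most $1/2$. Hence
\[
\|E_{j+1}\|^2\le\|E_j\|^2-\|E_j\|+C
\]
on the next subarc, and so $\|E_j\|\le C$ for all $j$.

Reparametrize $[T_j,T_{j+1}]$ as $[j/n,(j+1)/n]$. The path $\kappa\int\theta\,d\tau$ is then $C$-Lipschitz and stays within $C\kappa$ of $\Theta^*$. The same bound holds for the difference of the corresponding paths of $\xi$. Integration by parts in \eqref{eq:control} gives it for all of $\bm\pi$. For small $\kappa$ we conclude that $|\xi|\le3$ throughout, that $\bm\pi$ stays bounded, and that $|\bm\pi(T_n)|\le1/2$.

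\emph{The slope.} Differentiate with respect to the initial value of $\omega_1$. Let $J\ge2^n$ be the absolute value of the derivative of $\omega_1(T_n)$. The derivative of $\zeta$ is at most $C2^{i-n}J$ during the $i$th application, so its time integral is at most $CJ$. Since $\kappa T_n\le C$, equation \eqref{eq:control} bounds the derivative of $\bm\pi(T_n)$ by $C(1+\kappa J)$. The final slope is therefore at most $C(2^{-n}+\kappa)$, which is below $\varsigma/2$ for small $\kappa$. Take $T_0=nC_1$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:unfold} and Proposition~\ref{prop:main}}

\begin{proof}[Proof of Lemma~\ref{lem:unfold}]
Write $[M]_a$ for the tuple with $M$ in position $a$ and zeros elsewhere. Call a tuple \emph{realizable} if it equals $(c_aZ_a^0\Psi+c_a^2Z_a^0\Phi)_a$ for polynomials $\Psi,\Phi$ in $(x,A)$ without constant term. Realizable tuples form a vector space. The choice $(\Psi,\Phi)=(-c_bP,P)$ gives the tuple
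\begin{equation}
\label{eq:twist}
\big(c_a(c_a-c_b)Z_a^0P\big)_a ,
\end{equation}
whose entry in position $b$ vanishes. For $b<a$ put $A_{ab}=x_ax_b-A_{ba}$. Then $Z^0_iA_{ab}=\delta_{ib}\,x_a$ for all distinct $a,b\in\cA_1$ and all $i\in\cA$.

(i) For $a\neq b$, taking $P=x_a^{i+1}x_b^{j}$ in \eqref{eq:twist} realizes $[x_a^ix_b^j]_a$.

(ii) For $a\ne b$, taking $P=x_aA_{b'b}$ realizes $[A_{b'b}]_a$. The case $a=b$ follows from this and (i), because $A_{b'b}=x_{b'}x_b-A_{bb'}$.

(iii) Let $a,b,b'$ be distinct, with $a,b\in\cA_1$. The choice $\Psi=x_{b'}A_{ba}$, $\Phi=0$ gives $c_{b'}[A_{ba}]_{b'}+c_a[x_bx_{b'}]_a$. By (ii), $[x_bx_{b'}]_a$ is realizable.

(iv) Let $a\in\cB$, and let $b,b'\in\cA_1$ be distinct. The choice $\Psi=x_ax_bx_{b'}$, $\Phi=0$ gives $c_a[x_bx_{b'}]_a$ plus two tuples covered by (iii).

Thus $\bar u$ and every $[M_j]_{a_j}$ are realizable, say by $(\Psi_*,\Phi_*)$ and $(\Psi_j,\Phi_j)$. Take
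\[
\Psi=\Psi_*+\delta_1\sum_jy_{\nu_j}\Psi_j,\qquad \Phi=\Phi_*+\delta_1\sum_jy_{\nu_j}\Phi_j .
\]
The product rule gives \eqref{eq:unfold} with $r_a=\sum_j(Z_a^0y_{\nu_j})(c_a\Psi_j+c_a^2\Phi_j)$. The first factor has weight two and vanishes for $a\notin\cE$. The second has no constant term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The constants are chosen in the following order. First comes a small tolerance $\delta>0$, which depends only on the limit system. Next come $\delta_1$ and then the neighborhood of the model. The system and its update map are then fixed, and finally the scale $\eps$ is taken small. Constants in $O(\delta)$ depend only on the limit system. Constants in $O(\eps)$, and the letter $C$, may also depend on the system and its update map.

\medskip\noindent\emph{Step 1: Adapted charts.}
Let $\sigma$ be a point with $x=0$ and $A=0$. The vectors
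\[
Z_a(\sigma)\ \ (a\in\cA),\qquad [Z_a,Z_b](\sigma)\ \ (a<b\text{ in }\cA_1),\qquad \partial_{y_\nu},\qquad\partial_{g_i}
\]
form a basis for the model, and hence for nearby systems. Let $x^\sigma,A^\sigma,\hat y$ be the affine functions vanishing at $\sigma$ whose differentials are the first three groups of the dual basis. The matrix $(Z_aZ_b\hat y_\nu)(\sigma)$, $a,b\in\cA_1$, is symmetric. Put
\[
y^\sigma_\nu=\hat y_\nu-\frac12\sum_{a,b\in\cA_1}(Z_aZ_b\hat y_\nu)(\sigma)\,x_a^\sigma x_b^\sigma,\qquad g^\sigma=\tilde g-\tilde g(\sigma).
\]
Then $(x^\sigma,A^\sigma,y^\sigma,g^\sigma)$ is a chart centered at $\sigma$, and
\begin{equation}
\label{eq:priv}
(Z_aZ_by^\sigma)(\sigma)=0\qquad(a,b\in\cA_1).
\end{equation}
The chart depends smoothly on $\sigma$ and continuously on the system. For the model it is the translation $z\mapsto z-\sigma$.

\medskip\noindent\emph{Step 2: Base points.}
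Let $\cJ(\sigma)\in\R^N$ list the coefficients of the terms of weight less than $o_a$ in the Taylor series of the $u_a$ in this chart. Let $\cJ_*(\eps)$ list the coefficients of
\begin{equation}
\label{eq:target}
\eps(\xi_1-x_\alpha)\ \ (\alpha\in\cE),\qquad \eps^2\ell_\beta(\zeta)-\eps x_\beta\ \ (\beta\in\cB),\qquad
\eps\sum_\beta k_{a\beta}x_\beta\ \ (a\in\cT\cup\cS).
\end{equation}
Set $y_{\nu_0}=s$, and set $y_\nu=0$ for $\nu\notin\{\nu_0,\dots,\nu_N\}$. We solve
\[
\cJ(\sigma)=\cJ_*(\eps),\qquad \tilde g(\sigma)=\bm b
\]
for the unknown coordinates $(y_{\nu_1},\dots,y_{\nu_N},g)$ of $\sigma$. For the model, \eqref{eq:unfold} shows that the left sides are the invertible linear map $(\delta_1y_{\nu_1},\dots,\delta_1y_{\nu_N},g)$. For a nearby system, the implicit function theorem gives a smooth solution $\sigma(s,\bm b,\eps)$ for $|s|\le1$, $|\bm b|\le1$ and small $\eps\ge0$. It is $C^1$-close to the model solution, and $u(\sigma)=0$. From now on $\sigma$ is one of these points, and all estimates are uniform in $(s,\bm b)$.

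\medskip\noindent\emph{Step 3: Rescaling.}
Divide each chart coordinate by $\eps$ raised to its weight, and write $(x,A,y,g)$ again for the rescaled coordinates. Put $V_a=\eps^{-o_a}u_a$. Let $\bar Z_a$ be $\eps^{w_a}Z_a$ in the rescaled coordinates, with its $g$-components deleted. We claim that, on any prescribed bounded set, these are within $\delta$ in $C^3$ of
\begin{equation}
\label{eq:V}
V^*_\alpha=\xi_1-(1-\ell_\alpha(\xi))x_\alpha,\qquad V^*_\beta=\ell_\beta(\zeta)-(1-\ell_\beta(\zeta))x_\beta,\qquad
V_a^*=\sum_\beta k_{a\beta}x_\beta
\end{equation}
and of $Z_a^0$ with its $g$-components deleted.

For $V_a$, the terms of weight less than $o_a$ are exactly \eqref{eq:target}. The terms of weight $o_a$ differ from $\bar u_a$ by $O(\delta_1)$ plus an error that tends to zero with the neighborhood. The Taylor remainder contributes $O(\eps)$.

For $\bar Z_a$, we must check that $Z_a\chi$ has no terms of weight less than $w_\chi-w_a$, for each coordinate $\chi$ of weight $w_\chi$ among $x^\sigma,A^\sigma,y^\sigma$. By duality, \eqref{eq:passive} and $u(\sigma)=0$, the vector $Z_a(\sigma)$ is the coordinate vector $\partial/\partial x_a^\sigma$. This disposes of the constant terms. The only other case is $w_a=1$ and $w_\chi=3$, where \eqref{eq:priv} removes the terms of weight one. The terms of weight exactly $w_\chi-w_a$ are close to those of the model, and the remainder contributes $O(\eps)$. This proves the claim.

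\medskip\noindent\emph{Step 4: One iteration.}
Let $P=(\zeta,\xi,A,y,g)$ range over a small compact neighborhood of $\cK_1\times\{|g|\le2\}$, on which all $|\ell_a|\le1/2$. Put $v_a=\eps^{-2-w_a}u_a$. Thus $v_a=V_a$ for $a\in\cT\cup\cS$ and $v_a=V_a/\eps$ for $a\in\cF$.

By \eqref{eq:V}, we can solve for $x_\cF$ as a function of $(P,V_\cF)$, with uniform $C^3$ bounds. We use $(P,v_\cF)$ as coordinates and keep $v_\cF$ bounded. Then $u=O(\eps^3)$. This estimate and those in the rest of this step hold in the $C^1$ norm of these coordinates.

For a smooth function $\chi$, Taylor's formula shows that $\chi\circ\mathsf T-\chi-\eta\sum_au_aZ_a\chi$ is a quadratic form in $u$ with smooth coefficients. For $\chi=\tilde g_i$, the sum is itself such a form, by \eqref{eq:passive}. Put $\Delta=\eta\eps^2$. Since all weights are at most three, one iteration changes the rescaled coordinates by
\[
\Delta\Big(\sum_{a\in\cA}v_a\bar Z_a+O(\eps)\Big).
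\]
Applying this to $V_\cF=\eps v_\cF$, we find that $v_\cF$ changes by
\[
\frac\Delta\eps\big(\mathsf N(P)v_\cF+\mathsf b(P)+O(\eps)\big),\qquad
\mathsf N=(\bar Z_bV_a)_{a,b\in\cF},\quad \mathsf b=\sum_{a\in\cT\cup\cS}V_a\,\bar Z_aV_\cF .
\]
Here $\mathsf N$ and $\mathsf b$ are evaluated on $\{V_\cF=0\}$.

The matrix $\mathsf N$ is within $O(\delta)$ of a diagonal matrix with entries in $[-3/2,-1/2]$. So $I+(\Delta/\eps)\mathsf N$ has norm at most $1-\Delta/(4\eps)$. Put $e=v_\cF+\mathsf N^{-1}\mathsf b$. In the coordinates $(P,e)$ the iteration reads
\begin{equation}
\label{eq:slowfast}
\begin{aligned}
P^+&=P+\Delta\big(f_1(P)+f_2(P)e+O(\eps)\big),\\
e^+&=e+(\Delta/\eps)\,\mathsf N(P)e+\Delta\,O(1),
\end{aligned}
\end{equation}
where $f_2$ is bounded in $C^1$.

The field $f_1$ is the $P$-component of the unique combination of the $\bar Z_a$ that is tangent to $\{V_\cF=0\}$ and has coefficients $V_a$ for $a\in\cT\cup\cS$. For the limiting data \eqref{eq:V}, the set $\{V^*_\cF=0\}$ is \eqref{eq:slaved}, and this combination is the field $f_0$ given by \eqref{eq:limit} and $\dot g=0$. Hence $f_1=f_0+O(\delta)$ in $C^1$.

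\medskip\noindent\emph{Step 5: One block of iterations.}
Call a curve \emph{admissible} if it is a $C^1$ graph over a $1$-curve on which $g$, $e$ and their derivatives in $\omega_1$ have norm at most one. Take the subcurve and the time $T$ supplied by Lemma~\ref{lem:return}, and apply $\lfloor T/\Delta\rfloor$ iterations.

As long as the iterates remain in the region of Step 4, \eqref{eq:slowfast} gives
\[
|e_t|\le \exp(-t\Delta/(4\eps))+C\eps,\qquad\text{and so}\qquad\sum_t\Delta|e_t|=O(\eps).
\]
By the discrete Gronwall inequality, $P_t$ stays within $O(\delta)+O(\eps)$ of the trajectory of $f_0$. Thus the iterates do remain in that region.

Let a prime denote differentiation along the initial curve, and put $m_t=|P'_t|+|e'_t|$. Then
\[
|e'_{t+1}|\le\Big(1-\frac{\Delta}{4\eps}\Big)|e'_t|+C\Delta\Big(\frac{|e_t|}\eps+1\Big)m_t,\qquad |P'_{t+1}|\le|P'_t|+C\Delta m_t .
\]
Since $\sum_t\Delta(|e_t|/\eps+1)\le C$, we get $m_t\le C$. Summing the first inequality then gives $\sum_t\Delta|e'_t|=O(\eps)$. Also $|e_t|\le C\eps$ once $t\Delta\ge1/2$, so $e$ and $e'$ are $O(\eps)$ at the end of the block. Gronwall's inequality, applied to the derivative of the first line of \eqref{eq:slowfast}, now shows that $P'_t$ is within $O(\delta)+O(\eps)$ of its value for the flow of $f_0$.

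So the image of the subcurve is $C^1$-close, as a parametrized curve, to a graph over a $\frac12$-curve on which $e=0$, $|g|\le1$ and $|dg/d\omega_1|\le1/2$. The last bound holds because the limit flow fixes $g$ and stretches.

\medskip\noindent\emph{Step 6: Moving the base point.}
Let $\bm b^+$ be the value of $\tilde g$ at the point of the image with $\omega_1=0$. Then $|\bm b^+-\bm b|\le2\eps^3$. Suppose that $|\bm b^+|,|s^+|\le1$, that $|s^+-s|\le\delta\eps^3$, and that $|\eps^+-\eps|\le\eps^4$. We pass to the rescaled chart at $\sigma^+=\sigma(s^+,\bm b^+,\eps^+)$.

The charts depend smoothly on their centers, $\sigma^+-\sigma=O(\eps^3)$, and the curve lies within $O(\eps)$ of $\sigma$. Hence, up to $O(\eps)$ in $C^1$, the change of $P$ is a translation in $y$ and $g$ alone.

The translation in $y$ is $-\eps^{-3}\,dy^\sigma|_\sigma(\sigma^+-\sigma)$. It is $O(\delta)$ if the neighborhood is small, because $\partial_{\bm b}\sigma$ is close to the $g$-directions, which $dy^\sigma|_\sigma$ annihilates. The translation in $g$ makes $g$ vanish at the chosen point, so the slope bound gives $|g|\le1$ over $|\omega_1|\le1$.

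Each entry of $v_\cF$ changes by a factor $1+O(\eps^3)$. In both charts $\mathsf N^{-1}\mathsf b$ is within $O(\delta)$ in $C^1$ of the same function of $(\zeta,\xi)$. So the new $e$ is $O(\delta)+O(\eps)$ in $C^1$ along the curve.

If $\delta$ and $\eps$ are small, the margin between $\frac12$-curves and $1$-curves absorbs all these errors. Therefore \emph{the image of every admissible curve at $(s,\bm b,\eps)$ contains an admissible curve at $(s^+,\bm b^+,\eps^+)$.}

\medskip\noindent\emph{Step 7: The orbit.}
For a large $j_0$, put
\[
\eps_j=(j+j_0)^{-1/3},\qquad s_j=\sin\big(\delta\log(j+j_0)\big),\qquad \bm b_0=0 .
\]
These sequences satisfy the conditions on $s^+$ and $\eps^+$ in Step 6. Start from the admissible curve $\omega'=0$, $\bm\pi=0$, $g=0$, $e=0$, and apply Steps 5 and 6 repeatedly.

Block $j$ has $O(\eps_j^{-2})$ iterations, and each changes $\tilde g$ by $O(\eps_j^6)$. Along any orbit that survives the first $j$ blocks, $\tilde g$ thus changes by at most $C\sum_i\eps_i^4=O(j_0^{-1/3})$. Since $\bm b_j$ is a value of $\tilde g$ on such an orbit, $|\bm b_j|\le1$ for all $j$. So the induction continues indefinitely.

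We obtain nested compact subarcs of the initial curve. Take a point in their intersection. During block $j$ its orbit stays within $O(\eps_j)$ of $\sigma(s_j,\bm b_j,\eps_j)$. The map $\tilde g$ converges along this orbit, so $\bm b_j$ tends to a limit $\bm b_\infty$. The sequence $s_j$ accumulates on all of $[-1,1]$. The set of accumulation points of the orbit is therefore
\[
\{\sigma(s,\bm b_\infty,0):\ |s|\le1\}\subset\{u=0\}.
\]
This is a smooth embedded arc, because its $y_{\nu_0}$-coordinate equals $s$.

Finally, block $j$ has on the order of $\eps_j^{-2}$ iterations, so it occurs at times $t\asymp j^{5/3}$. Its steps are $O(\eps_j^3)=O(t^{-3/5})$. The number of components of $g$ played no role in the argument.
\end{proof}

\section{Proofs of Lemma~\ref{lem:Hessian} and Corollary~\ref{cor:horizontal}}

\begin{proof}[Proof of Lemma~\ref{lem:Hessian}]
We keep $x$ and replace the other $d$ coordinates by coordinates $y_\iota$, arranged in three levels. Each has an associated polynomial $\Phi_\iota$:
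\[
\begin{array}{lll}
\text{level }1:& y_{ab}=c_ax_ax_b+(c_b-c_a)A_{ab}, & \Phi_{ab}=x_ax_b,\\[2pt]
& y_\nu, & \Phi_\nu=\varphi_\nu,\\[2pt]
\text{level }2:& y_0=g_1-\Psi, & \Phi_0=\Phi,\\[2pt]
\text{level }3:& y_\infty=g_2+\sum_a x_a^2/(2c_a), & \Phi_\infty=g_1+\sum_ax_a^2/(2c_a^2).
\end{array}
\]
This is a polynomial change of coordinates with a polynomial inverse. Each $\Phi_\iota$ depends only on $x$ and on coordinates of lower level. From \eqref{eq:model},
\begin{equation}
\label{eq:eig}
Z_a^0y_\iota=c_aZ_a^0\Phi_\iota\qquad\text{for all }a,\iota .
\end{equation}

For small $\rho>0$, let $\rho_\iota$ be $\rho$, $\rho^2$ or $\rho^3$ according to the level. Use the metric $\sum dx_a^2+\sum\rho_\iota^2dy_\iota^2$, which is Euclidean in the coordinates $(x_a,\rho_\iota y_\iota)$. Define
\[
F_\rho=y_\infty-\sum_a\frac{x_a^2}{2c_a}-\sum_\iota\rho_\iota^2\,y_\iota\Phi_\iota .
\]
All errors below are in $C^\infty(B_0)$. In the coordinates $(x_a,y_\iota)$, the gradient of $F_\rho$ has components
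\[
-x_a/c_a+O(\rho^2),\qquad -\Phi_\iota+O(\rho^2)\ \ (\iota\ne\infty),\qquad \rho^{-6}-\Phi_\infty .
\]
The metric is constant, so the Hessian operator is the Jacobian of this vector field. As $\rho\to0$ it converges to the Jacobian $\mathcal H_0$ of $(-x_a/c_a,-\Phi_\iota)$.

The matrix $\mathcal H_0$ is triangular. Its eigenvalues are the $D-d$ numbers $-1/c_a$, together with $0$ of multiplicity $d$. By \eqref{eq:eig}, $\mathcal H_0Z_a^0=-c_a^{-1}Z_a^0$. Hence $\lambda_{d+1}<\min\{\lambda_d,0\}$ on $B_0$ for small $\rho$. The contour integral formula for spectral projections gives $Z_a=U_dZ_a^0\to Z_a^0$.

The Gram matrix of the $Z_a$ tends to the identity, and $\sum_b\langle Z_a,Z_b\rangle u_b=Z_aF_\rho$. Since $F_\rho\to g_2$, we obtain $u_a\to Z_a^0g_2=u_a^0$. Finally,
\[
\|\grad F_\rho\|^2=\sum_ax_a^2/c_a^2+\rho^{-6}-2\Phi_\infty+O(\rho^2)=\rho^{-6}-2g_1+O(\rho^2).
\]
With $C_0=\rho^{-6}/2$, this gives $\tilde g\to g$.
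\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizontal}]
Omit $g_2$ and take $E_a=\sqrt{c_a}\,Z_a^0$. Let $f$ be a polynomial close to the linear function $g_1$. Its horizontal gradient is $\sum_au_aZ_a^0$, where $u_a=c_aZ_a^0f$. The system $(Z^0,u,f)$ is close to the model.

Let $\phi_\tau$ be the flow. Along it, $\dot u_a=\sum_b(Z_b^0u_a)u_b$. Thus $u\circ\phi_\tau=S_\tau u$ for a smooth matrix function $S_\tau$ that tends to $I$ as $\tau\to0$. For small $\eta$, put $\tilde u=\eta^{-1}\int_0^\eta S_\tau u\,d\tau$. Then $(Z^0,\tilde u,f)$ is again a system close to the model. Moreover,
\[
\phi_\eta(z)-z-\eta\sum_a\tilde u_aZ_a^0=\int_0^\eta\sum_a(S_\tau u)_a\,\big(Z_a^0\circ\phi_\tau-Z_a^0\big)\,d\tau
\]
is a quadratic form in $\tilde u$ with smooth coefficients. So $\phi_\eta$ is an update map, and Proposition~\ref{prop:main} applies.
\end{proof}

\section{Proofs of Theorems~\ref{thm:Euc} and \ref{thm:Dir}}

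\begin{proof}[Proof of Theorem~\ref{thm:Euc}]
Take $F$, $B$ and $\mathcal U$ from Theorem~\ref{thm:SCGA}. We may assume that $\mathcal U$ is an open $C^{r_0}$ ball. For a small $a>0$, extend $1+aF$ from $B$ to a smooth nonnegative function with compact support. Normalize it to a density $p$, so that $p=c(1+aF)$ on $B$.

The two versions of \eqref{eq:EucSCMS} are \eqref{eq:SCGA} with $\eta=ah^2$ and
\[
(\tilde F,w)=\Big(\frac{\hat p/c-1}{a},\ \frac{c}{\hat p}\Big)\qquad\text{or}\qquad
(\tilde F,w)=\Big(\frac{\log(\hat p/c)}{a},\ 1\Big).
\]
With $p$ in place of $\hat p$, both pairs tend to $(F,1)$ as $a\to0$. Fix $a$ so that both resulting triples lie in $\mathcal U$. For (a) it now suffices to show that $\hat p\to p$ in probability in $C^{r_0}(B)$.

The mean $\mathbb E\hat p$ is a mollification of $p$, so it converges to $p$ in $C^{r_0}$. Derivatives of order at most $j$ of the scaled kernel are $O(h^{-D-j})$. By independence, the Sobolev norm satisfies
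\[
\mathbb E\|\hat p-\mathbb E\hat p\|^2_{H^j(B)}\le\frac{C}{nh^{2D+2j}} .
\]
Take $j>r_0+D/2$ and $r=2D+2j$. The Sobolev embedding theorem proves (a).

For each large $n$, this argument provides a bandwidth $h_n$ and a sample for which both triples lie in $\mathcal U$. That condition is open in the sample. The algorithm is equivariant under a common dilation of the sample, the bandwidth and the iterates. Dilating by $h/h_n$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Dir}]
Identify $B$ with a small region of $\Omega_D$ through normal coordinates scaled by $\varrho$. As $\varrho\to0$, the spherical metric divided by $\varrho^2$ tends to the Euclidean metric in $C^\infty(B)$. Multiplying a metric by a constant leaves $U_d$ unchanged and only rescales $\eta$. Fix a small $\varrho$, and let $f$ be a smooth positive density equal to $c(1+aF)$ on this region.

The map $(\bm x,\bm v)\mapsto(\bm x+\bm v)/\|\bm x+\bm v\|$ is a retraction, and $\hat U_d\nabla\hat f=\hat U_d\grad\hat f$. Put
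\[
\hat{\bm m}(\bm x)=h^2\nabla\hat f(\bm x)=\frac{c(h)}{n}\sum_{i=1}^n\bm X_i\,e^{(\bm x^T\bm X_i-1)/h^2}.
\]
The two versions of \eqref{eq:DirSCMS} are \eqref{eq:SCGA} with a constant $\eta>0$ and
\[
(\tilde F,w)=\Big(\frac{\hat f/c-1}{a},\ \frac{c}{\|\hat{\bm m}\|}\Big)\qquad\text{or}\qquad
(\tilde F,w)=\Big(\frac{\log(\hat f/c)}{a},\ \frac{\hat f}{\|\hat{\bm m}\|}\Big).
\]

The means of $\hat f$ and $\hat{\bm m}$ are the convolutions of $f(\bm x)$ and $\bm xf(\bm x)$ with the von Mises kernel. This convolution is an approximate identity, and it commutes with the infinitesimal rotations, which span every tangent space. So the means converge in $C^{r_0}$. Since $c(h)=O(h^{-D})$, the variance bound of the previous proof applies unchanged.

Hence $\hat f\to f$ and $\|\hat{\bm m}\|\to f$ in probability in $C^{r_0}(B)$. For a small fixed $a$, both triples lie in $\mathcal U$ with probability tending to one, and Theorem~\ref{thm:SCGA} completes the proof.
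\end{proof}

\end{document}
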